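\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{\bf Order thresholds for local polynomial quantile density estimation under unbounded support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when local polynomial regression on order statistics estimates the quantile density consistently, in relative error, at a boundary point $u=1-ch$ of an unbounded tail. The kernel is uniform or Epanechnikov, the tail satisfies a von Mises condition with index $\gamma\ge0$, and the order $p$ may grow with $m=nh$. For $\gamma<1/4$ consistency holds if and only if $1\ll p\ll m$. For a power tail with $\gamma\geq 1/4$, that is, with infinite fourth moment, it holds if and only if $m^{4\gamma/(1+4\gamma)}\ll p\ll m$. For power tails the best rate over all orders is $m^{-1/(4+8\gamma)}$. Under the corresponding tail condition on derivatives, no order gives consistency for a derivative of the quantile density. The positive statements hold for every $c\in(0,1)$, the negative ones for almost every $c$.
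\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with quantile function $Q$ and quantile density $q=Q'$. The function $q$ governs the precision of sample quantiles, and its growth near $0$ and $1$ describes the tails of the distribution, see \cite{Parzen}. Difference quotients of order statistics were proposed as estimators by \cite{Siddiqui} and \cite{BG}. For kernel estimators see \cite{Falk} and \cite{CHD}. \cite{Cheng} proves uniform consistency of a large class of smoothers on compact subsets of $(0,1)$, and \cite{Franguridi} corrects the boundary bias when the support is compact.

\cite{JN} fit a polynomial of order $p$ to the points $(i/n,X_{(i)})$ with $|i/n-u|\le h$ and differentiate it. For bounded support and smooth $Q$, their Theorem 2.4 shows that this works without modification at boundary points $u=1-ch$. For unbounded support, their Theorem 3.1 gives the ratio consistency
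\begin{equation}\label{ratio}
\hat Q_p^{(v)}(u)/Q^{(v)}(u)\stackrel{P}{\longrightarrow}1,
\end{equation}
provided that the window does not contain the sample maximum. As they point out, this excludes the points $u=1-ch$. Their simulations for normal and exponential data, in which the order is raised to $p=4$, nevertheless compare well with other estimators near the boundary. This raises the question whether \eqref{ratio} extends to boundary points if the order is chosen suitably.

We answer this question for the uniform and the Epanechnikov kernel and for von Mises tails with index $\gamma\ge0$. Put $m=nh$. The negative statements below are meant for almost every $c$. A fixed order never gives \eqref{ratio}, and for $v\geq2$ no sequence of orders does. For $v=1$ and $\gamma<1/4$, every order with $p\to\infty$ and $p=o(m)$ works. For power tails without a fourth moment, all orders up to $\sqrt m$ fail, but consistency appears at much higher orders. With Cauchy data, for example, the untrimmed least squares fit is consistent exactly when
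$$m^{4/5}\ll p\ll m .$$
The reason is that a fit of order $p\gg\sqrt m$ trims the sample by itself: a number of extreme observations proportional to $p^2/m$ receive exponentially small weights. The threshold is set by the random fluctuations of the next few spacings. These statements rest on matching upper and lower bounds for the error.

Two classical facts from approximation theory are behind the results. First, a singularity at an endpoint affects a Legendre series in the whole interval. The series of $(1-x)^{-\gamma}$ converges throughout the interior only for $\gamma<3/4$, see chapter 9 of \cite{Szego}, and the value $1/4$ is the analogue for the first derivative. Second, polynomials on $m$ equidistant points change their behaviour at degree $\sqrt m$. Beyond it, fitting is unstable near the endpoints (\citealp{CR}; \citealp{PTK}), where the discrete orthogonal polynomials have saturated regions, while it remains stable further inside (\citealp{Rakhmanov}; \citealp{BKMM}). In statistics, Legendre expansions of $Q$ go back to \cite{Sillitto}. Their coefficients are the L-moments of \cite{Hosking}, which \cite{AO} use for sieve estimation. We know of no earlier result on derivatives of such fits that include the extremes of an unbounded sample, or on their statistical behaviour beyond order $\sqrt m$.

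Section 2 contains the assumptions and the main theorems. Section 3 works out the thresholds for light and for heavy tails, and section 4 lists what remains open. The theorems are proved in the appendix.

\section{The Estimator and Main Results}

Let $K$ be the uniform kernel $\frac12$ or the Epanechnikov kernel $\frac34(1-x^2)$ on $[-1,1]$, and fix $v\geq 1$. The estimator of \cite{JN} is $\hat Q_p^{(v)}(u)=\hat\pi^{(v)}(u)$, where
$$\hat\pi=\argmin_{\deg\pi\le p}\ \sum_{i=1}^n\big(X_{(i)}-\pi(i/n)\big)^2K\Big(\frac{i/n-u}{h}\Big).$$
We study its relative error at the upper boundary,
$$\Delta_n(c)=\frac{\hat Q_p^{(v)}(1-ch)}{Q^{(v)}(1-ch)}-1,\qquad c\in(0,1).$$
We write $\lesssim$ and $\asymp$ for inequality and equality up to positive constant factors, and $b_n\ll b_n'$ for $b_n=o(b_n')$.

\begin{assumption}\label{tail}
Near $1$ the function $q$ is positive and continuously differentiable, and for some $\gamma\in[0,\infty)$
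$$(1-u)\,q'(u)/q(u)\to1+\gamma\qquad(u\nearrow1).$$
If $v\ge2$, then also $Q^{(v)}$ exists near $1$, and $(1-u)^{v-1}Q^{(v)}(u)/q(u)$ has a finite nonzero limit.
\end{assumption}

\begin{assumption}\label{band}
The bandwidth $h=h_n$ and the order $p=p_n$ satisfy $h\to0$, $m=nh\to\infty$ and $v\le p\le m$.
\end{assumption}

Assumption \ref{tail} is the von Mises condition with extreme value index $\gamma$. It asks for convergence of the quantity that Assumption 4 of \cite{JN} requires to be bounded. It holds for all $v$ for the normal and exponential distributions ($\gamma=0$), and for the Student and Pareto distributions with parameter $\nu$ ($\gamma=1/\nu$). The bound $p\le m$ ensures that, for each $c$, the fit is unique for large $n$.

The local scale of the tail is $a(t)=t\,q(1-t)$, which varies regularly at $0$ with index $-\gamma$. Define
$$M=\max\Big(\frac m{p^2},\frac{p^2}m\Big),\qquad
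\alpha_n=\frac1{a(h)}\times\begin{cases}\displaystyle\frac1{\lceil M\rceil}\sum_{i=1}^{\lceil M\rceil}a(i/n),&p^2<m,\\[3mm] a(M/n),&p^2\ge m,\end{cases}$$
and
\begin{equation}\label{rate}
r_n=\sqrt{\frac pm}+\frac{\alpha_n}{\sqrt p}.
\end{equation}
For $\gamma<1$ one has $\alpha_n\asymp a(M/n)/a(h)$ in both cases.

\begin{theorem}\label{order}
Let assumptions \ref{tail} and \ref{band} hold, and let $1\ll p\ll m$.
\begin{itemize}
\item[(a)] For every $c\in(0,1)$ we have $\Delta_n(c)=O_P(p^{v-1}r_n)$.
\item[(b)] For every $\varepsilon>0$ there are $\eta>0$ and sets $C_n\subset(0,1)$ such that, for large $n$, $C_n$ has Lebesgue measure at least $1-\varepsilon$ and
$$\inf_{c\in C_n}P\big(|\Delta_n(c)|\ge\eta\,p^{v-1}r_n\big)\ge1-\varepsilon .$$
\end{itemize}
\end{theorem}

The first term in \eqref{rate} is the usual noise from the observations near $u$. The second comes from the roughly $M$ largest observations. The number $M$ decreases until $p\asymp\sqrt m$ and then increases again. For $p\ll\sqrt m$ and $\gamma<1$ the second term is a deterministic bias, whereas for $p\gg\sqrt m$ it is a centred random sum. It carries a factor that oscillates in $c$, which explains the sets $C_n$.

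The next theorem also covers bounded orders and orders comparable to $m$.

\begin{theorem}\label{dichotomy}
Let assumptions \ref{tail} and \ref{band} hold. For almost every $c\in(0,1)$, $\Delta_n(c)$ is not $o_P(\min(1,p^{v-1}r_n))$, and the same is true along any given subsequence. Moreover:
\begin{itemize}
\item[(a)] Let $v=1$. If $r_n\to0$, then \eqref{ratio} holds at $u=1-ch$ for every $c\in(0,1)$. Otherwise it fails for almost every $c$.
\item[(b)] Let $v\ge2$. Then \eqref{ratio} fails at $u=1-ch$ for almost every $c$.
\end{itemize}
\end{theorem}

Thus the restriction on the window in Theorem 3.1 of \cite{JN} cannot simply be dropped. For the quantile density it can be traded for a growing order. For its derivatives it cannot.

\section{Discussion of the Thresholds}

In this section $v=1$, and assumptions \ref{tail} and \ref{band} are in force. We call the estimator \emph{boundary consistent} if \eqref{ratio} holds at $u=1-ch$ for all $c\in(0,1)$. By Theorem \ref{dichotomy} it is equivalent to ask this for a set of $c$ of positive measure.

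\subsection{Light Tails}

\begin{corollary}
If $\gamma<1/4$, the estimator is boundary consistent if and only if $1\ll p\ll m$.
\end{corollary}

Indeed, $m/M\le p^2$, so regular variation gives $p^{-\varepsilon}\lesssim\alpha_n\lesssim p^{2\gamma+\varepsilon}$ for each $\varepsilon>0$. The corollary covers both distributions in Example 3.2 of \cite{JN}.

\begin{example}
For exponential data $a\equiv1$ and $r_n=\sqrt{p/m}+1/\sqrt p$. The best order is $p\asymp\sqrt m$, with error $m^{-1/4}$. For $p=1$ and the uniform kernel, the proof of Theorem \ref{dichotomy} shows that the ratio in \eqref{ratio} tends to $3c/(1+c)$. This equals $1$ at $c=1/2$, so ``almost every'' cannot be replaced by ``every''.
\end{example}

\subsection{Heavy Tails}

We speak of a \emph{power tail} if $a(t)\asymp t^{-\gamma}$ as $t\to0$. Such a tail has an infinite fourth moment exactly when $\gamma\ge1/4$.

\begin{corollary}\label{heavy}
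Assume a power tail.
\begin{itemize}
\item[(a)] If $\gamma\ge1/4$, the estimator is boundary consistent if and only if
$$m^{4\gamma/(1+4\gamma)}\ll p\ll m.$$
\item[(b)] Let $\gamma\ge0$. If $p\asymp m^{(1+4\gamma)/(2+4\gamma)}$, then $\Delta_n(c)=O_P(m^{-1/(4+8\gamma)})$ for every $c$. For any sequence of orders and almost every $c$, $\Delta_n(c)$ is not $o_P(m^{-1/(4+8\gamma)})$.
\end{itemize}
\end{corollary}

To see this, note that
$$r_n\gtrsim p^{2\gamma-1/2}\ge\min(1,m^{\gamma-1/4})\quad(p^2<m),\qquad
r_n\asymp\sqrt{\frac pm}+\frac{m^{2\gamma}}{p^{2\gamma+1/2}}\quad(p^2\ge m).$$
Part (a) follows at once. For (b), balance the last two terms and use $\gamma-1/4\ge-1/(4+8\gamma)$. Some cases are listed below.
$$\begin{array}{|l|c|c|c|}
\hline
\text{distribution}&\text{consistent orders}&\text{best order}&\text{best rate}\\ \hline
\text{exponential}&1\ll p\ll m&m^{1/2}&m^{-1/4}\\
\text{Student }t_4&m^{1/2}\ll p\ll m&m^{2/3}&m^{-1/6}\\
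\text{Student }t_2&m^{2/3}\ll p\ll m&m^{3/4}&m^{-1/8}\\
\text{Cauchy}&m^{4/5}\ll p\ll m&m^{5/6}&m^{-1/12}\\ \hline
\end{array}$$

\begin{remark}
The tail index need not be known. For $p=\lfloor m/\log m\rfloor$, $\alpha_n$ is bounded by a power of $\log m$. This order is therefore boundary consistent for every distribution that satisfies assumption \ref{tail}.
\end{remark}

\begin{remark}\label{siddiqui}
The lower bounds concern the estimator, not the estimation problem. Take $i=\lfloor n(1-ch)\rfloor$ and $l=\lfloor m^{2/3}\rfloor$. By the mean value theorem, $n(X_{(i)}-X_{(i-l)})/l$ equals $q(1-t)(1+O_P(l^{-1/2}))$ with $t/(ch)=1+O_P(m^{-1/3})$. Its relative error is thus $O_P(m^{-1/3})$, which is smaller than every rate in Corollary \ref{heavy}. For power tails, no choice of the order compensates for a window that contains the extremes.
\end{remark}

\section{Concluding Remarks}

For the two kernels considered, the boundary adaptivity of the local polynomial estimator survives in von Mises tails with $\gamma\geq0$ only in a weak form. It is limited to the first derivative of $Q$ and needs a growing order. For power tails without a fourth moment, this order must be so large that the fit is unstable near the ends of the window.

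The proofs use that the kernel is a polynomial of degree at most two on its support. They do not cover the triangular kernel used in the simulations of \cite{JN}. We also leave open orders that depend on the data or on $c$, and points $u=1-c_nh$ with $c_n\to0$.

\appendix
\section{Proofs}

We allow $c=c_n$ to vary in a compact subset of $(0,1)$ and, passing to subsequences, assume that it converges. Constants may depend on this set, on $v$ and on the distribution. Inequalities are meant for large $n$.

The window contains the $N=\lfloor(1+c)m\rfloor+1$ largest observations. The affine map $y(t)=(N-1-2n(1-t))/N$ sends the design point of $X_{(n+1-j)}$ and the point $u=1-ch$ to
$$x_j=\frac{N+1-2j}N\quad(1\le j\le N),\qquad x=y(u)=\frac{1-c}{1+c}+O(1/m).$$
With $i_*=\lfloor cm\rfloor$ we have $x_{i_*}=x+O(1/N)$. Fix $\delta>0$ with $\delta N\le i_*/2$. Put $Y_j=X_{(n+1-j)}/a(N/n)$ and $d_i=Y_i-Y_{i+1}$. The $v$-th derivative at $x$ of the polynomial fitted to the points $(x_j,Y_j)$ is
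$$\hat\mu=\sum_{j=1}^Nw_jY_j=\sum_{i=1}^{N-1}W_id_i,\qquad W_i=w_1+\dots+w_i,$$
where the weights are deterministic and
\begin{equation}\label{reproduce}
\sum_jw_j\pi(x_j)=\pi^{(v)}(x)\qquad\text{whenever }\deg\pi\le p.
\end{equation}
Then $\Delta_n=(\hat\mu-\mu)/\mu$ with $\mu=(N/(2n))^vQ^{(v)}(u)/a(N/n)$.

For real $s>0$ let $a_s=a(s/n)/a(N/n)$, and let $\bar a_s$ be the average of $a_1,\dots,a_{\lceil s\rceil}$. Since $ta'(t)/a(t)\to-\gamma$, for all fixed $\varepsilon,L>0$ we have
\begin{equation}\label{potter}
(t/s)^{\gamma-\varepsilon}\le a_s/a_t\le(t/s)^{\gamma+\varepsilon},\qquad0<s\le t\le LN.
\end{equation}
Together with assumption \ref{tail} this gives, for a constant $\mu_0\ne0$,
\begin{equation}\label{mu}
\mu=(\mu_0+o(1))(1+1/c)^{v+\gamma}.
\end{equation}
From now on $M=\max(N/p^2,p^2/N)$, which changes $\alpha_n$ only by a bounded factor. From \eqref{potter} and $N/M\le p^2$ we get
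\begin{equation}\label{alpha}
\alpha_n\gtrsim a_M\gtrsim p^{-1/4}.
\end{equation}

\medskip\noindent\emph{Gram polynomials.} Let $\phi_0,\dots,\phi_{N-1}$ be the orthonormal polynomials, with positive leading coefficients, for $\langle f,g\rangle=N^{-1}\sum_jf(x_j)g(x_j)$. They are Hahn polynomials with both parameters zero. We use the following formulas, see section 9.5 of \cite{KLS}:
\begin{gather}
y\phi_k(y)=\beta_{k+1}\phi_{k+1}(y)+\beta_k\phi_{k-1}(y),\qquad\beta_k^2=\frac{k^2(1-k^2/N^2)}{4k^2-1},\label{rec}\\
\phi_k(x_1)^2=(2k+1)\prod_{l=1}^k\frac{N-l}{N+l},\qquad
\frac{\phi_k(x_j)}{\phi_k(x_1)}=\sum_{r=0}^k\frac{(-k)_r(k+1)_r(1-j)_r}{r!^2\,(1-N)_r},\label{hyper}
\end{gather}
where $(\cdot)_r$ is the rising factorial. Further $\LL\phi_k=\lambda_k\phi_k$ on the nodes, with $\lambda_k=k(k+1)$ and the symmetric operator
$$(\LL f)_j=j(N-j)(f_j-f_{j+1})-(j-1)(N-j+1)(f_{j-1}-f_j).$$
Summing this equation shows that $\Phi_k(i)=N^{-1}\sum_{j\le i}\phi_k(x_j)$ satisfies
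\begin{equation}\label{Phi}
\lambda_kN\,\Phi_k(i)=i(N-i)\big(\phi_k(x_i)-\phi_k(x_{i+1})\big).
\end{equation}
For a sequence or a function on the nodes we write $\|f\|_\ell^2=\sum_{j\le\min(\ell,N)}f_j^2$.

\medskip\noindent\emph{Order statistics.} Write $X_{(n+1-j)}=Q(1-U_{(j)})$ with uniform order statistics, $U_{(0)}=0$ and $U_{(n+1)}=1$. By R\'enyi's representation, the variables $E_i=i\log(U_{(i+1)}/U_{(i)})$ are independent and standard exponential. The variable $\xi_i=\log(nU_{(i+1)}/i)$ equals $\log(n/i)-\sum_{j>i}E_j/j$, so $E\xi_i^2\lesssim1/i$. By Kolmogorov's inequality and a union bound, the event
$$\Omega_B=\{|\xi_i|\le B\text{ and }E_i\le Bi\text{ for all }i\le N\}$$
has probability tending to one as $B\to\infty$, uniformly in $n$. Let $A_i=a(U_{(i+1)})/a(N/n)$. We have
$$d_i=\int_0^{E_i/i}\frac{a(U_{(i+1)}e^{-s})}{a(N/n)}\,ds$$
on $\Omega_B$, and \eqref{potter} gives there, with constants depending on $B$,
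\begin{equation}\label{spacings}
\begin{gathered}
A_i\asymp a_i,\qquad|A_i-a_i|\lesssim a_i|\xi_i|,\qquad|A_i-A_{i+1}|\lesssim a_iE_{i+1}/i,\\
d_i\asymp a_iE_i/i,\qquad|d_i-A_iE_i/i|\lesssim a_iE_i^2/i^2 .
\end{gathered}
\end{equation}

For the lower bounds we use two facts.
\begin{itemize}
\item[(F1)] If independent variables have densities bounded by $1/\sigma_i$, their sum has a density bounded by an absolute constant times $(\sum\sigma_i^2)^{-1/2}$ \citep{BC}.
\item[(F2)] If $Z_i\ge0$ and $P(Z_i<\eta)\le\eta$, then a fixed convex combination of the $Z_i$ is below $\eta/2$ with probability at most $2\eta$. This is Markov's inequality for the total weight of $\{i:Z_i<\eta\}$.
\end{itemize}

The first two lemmas describe the Gram polynomials in the interior and at the edge.

\begin{lemma}\label{bulk}
Let $1\ll p\ll N$, and let $x=\cos\theta$ range over a compact subset of $(-1,1)$. For each fixed $l\ge0$ we have $|\phi_k^{(l)}(x)|\lesssim k^l$ for $1\le k\le p+2$. With $\Psi=\sum_{k=1}^p\arccos\big(x/\sqrt{1-k^2/N^2}\big)$ and
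$$\zeta=2(\pi\sin\theta)^{-1/2}(\ii\sin\theta)^{-v}e^{\ii(\Psi+\theta/2-\pi/4)},$$
we have $p^{-v}\phi_{p+l}^{(v)}(x)=\re(\zeta e^{\ii l\theta})+o(1)$ for $l=0,1$.
\end{lemma}

\begin{proof}
Let $\theta_k=\arccos(x/\sqrt{1-k^2/N^2})$ and $Z_k^\pm=\pm(e^{\pm\ii\theta_k}\phi_k-\phi_{k-1})/(\ii\sin\theta_k)$. Then $\phi_k=(Z_k^++Z_k^-)/2$ and $|\phi_k|+|\phi_{k-1}|\asymp|Z_k^+|+|Z_k^-|$. Put $\epsilon_k=k^{-2}+k/N^2$. By \eqref{rec},
$$\phi_{k+1}=2\cos\theta_{k+1}\,\phi_k-\phi_{k-1}+O(\epsilon_k)(|\phi_k|+|\phi_{k-1}|).$$
Since $\theta_{k+1}-\theta_k=O(\epsilon_k)$, it follows that
$$Z_{k+1}^\pm=e^{\pm\ii\theta_{k+1}}Z_k^\pm+O(\epsilon_k)(|Z_k^+|+|Z_k^-|).$$
This also holds for complex $x$ near the compact set. If the distance is at most $\epsilon_0/k$, with a small fixed $\epsilon_0$, then $\sum_{j\le k}(|\mathrm{Im}\,\theta_j|+\epsilon_j)=O(1)$. Hence $\phi_k$ is bounded there, and Cauchy's estimate gives the first claim.

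For real $x$ and fixed $k_0$, the recursion yields
$$Z_{p+l}^+=Z_{k_0}^+\exp\Big(\ii\sum_{k_0<k\le p+l}\theta_k\Big)+O(1/k_0+p^2/N^2).$$
For fixed $k$, $\phi_k$ tends to the normalized Legendre polynomial $\sqrt{2k+1}P_k$. By Laplace's formula (Theorem 8.21.2 of \citealp{Szego}), this equals $2(\pi\sin\theta)^{-1/2}\cos((k+\frac12)\theta-\frac\pi4)+O(1/k)$. Letting $n\to\infty$ and then $k_0\to\infty$, we obtain the second claim with $v=0$.

As $\partial_x\Psi=-(1+o(1))p/\sin\theta$, we conclude that
$$\phi_{p+l}(x+t/p)-2(\pi\sin\theta)^{-1/2}\cos(\Psi+l\theta+\theta/2-\pi/4-t/\sin\theta)\to0$$
for real $t$. These functions of $t$ are analytic and uniformly bounded on $|t|<\epsilon_0/2$. By Vitali's theorem their derivatives at $0$ tend to zero as well.
\end{proof}

\begin{lemma}\label{edge}
Let $1\ll p\ll N$ and $k\in\{p,p+1,p+2\}$.
\begin{itemize}
\item[(a)] For $1\le\ell\le N$ we have $\|\phi_k\|_\ell^2\lesssim(\ell N)^{1/2}$ and $\|\Phi_k\|_\ell^2\lesssim p^{-2}\ell^{3/2}N^{-1/2}$.
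\item[(b)] If $p^2\ll N$, then $\phi_k(x_j)=\sqrt{2p}\,\big(J_0(2\sqrt{j/M})+o(1)\big)$ uniformly in $j\le LM$, for each fixed $L$. Here $J_0$ is the Bessel function.
\item[(c)] If $p^2\gg N$, there is a constant $L\ge1$ such that
$$\|\phi_p\|_{LM}^2\gtrsim p,\qquad\|\phi_k-\phi_p\|_{LM}^2=o(p),\qquad\|\Phi_k\|_{M/12}\lesssim3^{-M/12}\sqrt p/N.$$
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\nu_k$ be the symmetric probability measure with mass $\phi_k(x_j)^2/N$ at $x_j$. By \eqref{rec}, its $r$-th moment is a sum over the nearest neighbour walks of length $r$ from $k$ to $k$ in $\{0,\dots,N-1\}$. Each step between $l-1$ and $l$ contributes a factor $\beta_l$. The $\beta_l$ are at most their Legendre counterparts ($N=\infty$). So each moment of $\nu_k$ is at most that of the density $(k+\frac12)P_k(y)^2$. By Bernstein's inequality (Theorem 7.3.3 of \citealp{Szego}), this density is $\lesssim(1-y^2)^{-1/2}$. Expanding in a geometric series, we get for $t>0$
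\begin{equation}\label{mass}
\nu_k([1-t,1])\le2t\int\frac{\nu_k(dy)}{1+t-y}\lesssim t\int_{-1}^1\frac{dy}{(1+t-y)\sqrt{1-y^2}}\lesssim\sqrt t .
\end{equation}
The choice $t=2\ell/N$ gives the first bound.

If $\ell\le N/\lambda_k$, the second bound follows from $\|\Phi_k\|_\ell\le(\ell/N)\|\phi_k\|_\ell$. Otherwise let $f_j=\phi_k(x_j)$ and $\psi_j=\psi(j/\ell)$, where $\psi\ge0$ is smooth, equals $1$ on $[0,2]$ and vanishes on $[3,\infty)$. Summation by parts gives
$$\sum_ii(N-i)\frac{\psi_i+\psi_{i+1}}2(f_i-f_{i+1})^2=\sum_j\big(\lambda_k\psi_j-\tfrac12(\LL\psi)_j\big)f_j^2\lesssim\lambda_k\|f\|_{4\ell}^2,$$
because $|\LL\psi|\lesssim N/\ell$. By \eqref{Phi}, $\|\Phi_k\|_\ell^2$ is at most $\ell/(\lambda_k^2N)$ times the left side.

(b) In \eqref{hyper} we have $\phi_k(x_1)^2\sim2p$. The $r$-th term of the sum is bounded by $(\lambda_kj/N)^r/r!^2$, and for fixed $r$ it equals $(-j/M)^r/r!^2+o(1)$ uniformly in $j\leq LM$. Dominated convergence gives the series of $J_0$.

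(c) Let $r=\lfloor N^2/p^2\rfloor$, so that $1\ll r\ll p^2$. There are $\binom{2r}r$ closed walks of length $2r$ on $\mathbb Z$ starting at $p$. By the reflection principle, at most $2\binom{2r}{r+p}=o\big(\binom{2r}r\big)$ of them leave $(0,2p)$. For $l\le2p$ we have $4\beta_l^2\ge1-4p^2/N^2$. Hence $\int y^{2r}\,d\nu_p\gtrsim r^{-1/2}$. By \eqref{mass}, the set $|y|\le1-L/r$ contributes
$$\lesssim r^{-1/2}\sum_{l\ge0}(2^lL)^{1/2}e^{-2^lL}$$
to this integral. For large $L$, symmetry therefore gives $\nu_p([1-L/r,1])\gtrsim p/N$, which implies the first claim.

The operator $(\mathcal Sf)_i=N^{-1}\sum_j\mathrm{sgn}(i-j)f_j$ is antisymmetric, and $(\mathcal Sf)_{i+1}-(\mathcal Sf)_i=(f_i+f_{i+1})/N$. It thus maps $y^k$ to a polynomial with leading term $-y^{k+1}/(k+1)$. These two properties force
$$\mathcal S\phi_k=\frac{\beta_k}k\phi_{k-1}-\frac{\beta_{k+1}}{k+1}\phi_{k+1}.$$
Since $(\mathcal S\phi_k)_i=\Phi_k(i)+\Phi_k(i-1)$, we obtain from \eqref{rec}
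$$\frac{2k+1}{k+1}\beta_{k+1}\,\phi_{k+1}(x_i)=x_i\phi_k(x_i)-k\big(\Phi_k(i)+\Phi_k(i-1)\big).$$
The factor on the left tends to $1$, and so does $x_i$ for $i\le LM$. By (a), $\|\phi_k\|_{LM}^2\lesssim p$ and $k^2\|\Phi_k\|_{LM}^2\lesssim pM/N=o(p)$. This proves the second claim.

Finally, \eqref{Phi} can be written as
$$\Phi_k(i+1)=\Big(2-\frac{\lambda_k}{i(N-i)}\Big)\Phi_k(i)-\Phi_k(i-1),\qquad\Phi_k(0)=0.$$
For $i\le M/6$ the bracket is at most $-4$, and induction gives $|\Phi_k(i+1)|\ge3|\Phi_k(i)|$. Thus $\|\Phi_k\|_{M/12}\lesssim3^{-M/12}\|\Phi_k\|_M$, and (a) applies.
\end{proof}

We turn to the weights. The next lemma uses only \eqref{reproduce} and does not need $p\ll N$.

\begin{lemma}\label{norms}
If $p\to\infty$, then $\|w\|_N^2\gtrsim p^{2v+1}/N$ and $\|W\|_N^2\gtrsim Np^{2v-1}$.
\end{lemma}

\begin{proof}
Let $T_r$ be the Chebyshev polynomial. One of the two largest integers $r\le p/(v+1)$ satisfies $|T_r'(x)|\asymp p$. For $l\le v$ put $\pi_l(y)=(T_r(y)-T_r(x))^{l+1}/(y-x)$. Then $|\pi_l^{(l)}(x)|\asymp p^{l+1}$, and $|\pi_l(y)|\lesssim\min(p,|y-x|^{-1})$ on $[-1,1]$. Since $\sum_j\pi_v(x_j)^2\lesssim Np$, \eqref{reproduce} and the Cauchy--Schwarz inequality give the first bound. For the second, apply \eqref{reproduce} to an antiderivative $\Pi$ of $\pi_{v-1}$, and use
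$$\sum_i\big(\Pi(x_i)-\Pi(x_{i+1})\big)^2\le\frac2N\int_{-1}^1\pi_{v-1}^2\lesssim\frac pN.\qedhere$$
\end{proof}

\begin{lemma}\label{weights}
Let $1\ll p\ll N$. There are functions $R_p,R_{p+1},R_{p+2}$ such that
\begin{equation}\label{CD}
Nw_j=\sum_{k=p}^{p+2}R_k(x_j)\phi_k(x_j)\quad(x_j\ne x),\qquad|R_k^{(l)}(y)|\lesssim\frac{p^v}{|y-x|^{1+l}}
\end{equation}
for $l\le2$, $|y|\le1$ and $|y-x|\ge1/p$. Further, $|w_j|\lesssim p^{v+1}/N$ if $|x_j-x|\le2/p$, and
\begin{equation}\label{Wbounds}
\|W\|_N^2\lesssim Np^{2v-1},\qquad\|W\|_\ell\lesssim p^v\sum_{k=p}^{p+2}\|\Phi_k\|_\ell\quad(\ell\le\delta N).
\end{equation}
The numbers $\omega_n(c)=p^{-v}\sum_kR_k(1)$ satisfy, for each compact interval $C\subset(0,1)$,
\begin{equation}\label{osc}
\lim_{\eta\to0}\limsup_{n\to\infty}\mathrm{Leb}\{c\in C:|\omega_n(c)|<\eta\}=0.
\end{equation}
\end{lemma}

\begin{proof}
By the Christoffel--Darboux formula,
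$$\mathcal K(y):=\sum_{k\le p}\phi_k^{(v)}(x)\phi_k(y)=\beta_{p+1}\,\partial_x^v\frac{\phi_{p+1}(x)\phi_p(y)-\phi_p(x)\phi_{p+1}(y)}{x-y}.$$
The weights are the kernel times a polynomial of degree at most $p$. By \eqref{reproduce}, therefore,
\begin{equation}\label{wexp}
Nw_j=(\mathcal K+\tau_1\phi_{p+1}+\tau_2\phi_{p+2})(x_j).
\end{equation}
For the uniform kernel $\tau_1=\tau_2=0$. For the Epanechnikov kernel, the polynomial on the right vanishes at $y_1=y(u+h)=(3-c)/(1+c)+o(1)$ and at $y_2=y(u-h)\in(x_N-2/N,x_N]$. We take
$$R_p(y)=\beta_{p+1}\partial_x^v\frac{\phi_{p+1}(x)}{x-y},\qquad R_{p+1}(y)=\tau_1-\beta_{p+1}\partial_x^v\frac{\phi_p(x)}{x-y},\qquad R_{p+2}=\tau_2.$$

To find $\tau_1,\tau_2$ in the Epanechnikov case, consider $\varrho_k=\phi_{k+1}/\phi_k$ for $k=p+O(1)$. This function is increasing on $[x_1,\infty)$, and $\varrho_k(x_1)\to1$ by \eqref{hyper}. For $y>1$, \eqref{rec} gives $\varrho_k=2y-1/\varrho_{k-1}+o(1)$. The map $\rho\mapsto2y-1/\rho$ sends $[1,\infty]$ to $[2y-1,2y]$ and is a contraction there. Iterating it shows that $\varrho_k(y)\to y+\sqrt{y^2-1}$. By monotonicity and parity, $\varrho_k(y_1)\to\rho_1>1$ and $\varrho_k(y_2)\to\rho_2=-1$.

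Write $z=e^{\ii\theta}$. If $2y=\rho+1/\rho$, then $(z/\rho-1)/(2(x-y))=1/(\rho-\bar z)$. Hence Lemma \ref{bulk} yields
$$p^{-v}\frac{\mathcal K(y_l)}{\phi_{p+1}(y_l)}=\re\frac\zeta{\rho_l-\bar z}+o(1),\qquad l=1,2.$$
So, up to $o(1)$, $-p^{-v}(\tau_1+\tau_2\rho)$ is the linear interpolant of $\rho\mapsto\re(\zeta/(\rho-\bar z))$ at $\rho_1,\rho_2$. In particular $|\tau_1|+|\tau_2|\lesssim p^v$. Evaluating the interpolation error at $\rho=1$ gives
$$\omega_n(c)=\re\Big(\frac\zeta{1-\bar z}\prod_{l=1}^2\frac{1-\rho_l}{\bar z-\rho_l}\Big)+o(1).$$
For the uniform kernel the same holds without the product. In both cases $\omega_n(c)=\re(\Lambda(c)e^{\ii\Psi_n(c)})+o(1)$ uniformly on $C$, where $\Lambda$ is continuous without zeros and
$$\Psi_n(c)=\sum_{k=1}^p\arccos\frac{1-c}{\sqrt{(1+c)^2-k^2/m^2}}=\Psi+O(p/m).$$
We have $\Psi_n'\asymp p$ on $C$. Split $C$ into intervals on which $\Lambda$ varies by at most $\eta$. In each of them, the proportion of $c$ with $|\omega_n(c)|<\eta$ is $O(\eta)+o(1)$. This proves \eqref{osc}.

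The bounds on $R_k$ and $w_j$ follow from Lemma \ref{bulk}. By \eqref{Phi} and summation by parts,
$$\sum_{i<N}\frac N{i(N-i)}\Phi_k(i)\Phi_l(i)=\frac{\delta_{kl}}{\lambda_k}\qquad(k,l\ge1).$$
The coefficient of $\phi_k$ in \eqref{wexp} is $O(k^v)$, and that of $\phi_0$ is zero. Thus $\|W\|_N^2\lesssim N\sum_{k\le p+2}k^{2v-2}$. For $i\le\delta N$, Abel summation in \eqref{CD} gives
$$|W_i|\lesssim p^v\sum_k\Big(|\Phi_k(i)|+N^{-1}\sum_{j<i}|\Phi_k(j)|\Big),$$
and the second part of \eqref{Wbounds} follows.
\end{proof}

We now separate the largest observations from the others. For an integer $1\le I\le\delta N/2$ let $\chi_i=\min(1,(i/I-1)_+)$, and define $D_I$ by
$$\hat\mu-\mu=H_I+S_I+S+D_I,$$
where
$$H_I=\sum_i(1-\chi_i)W_id_i,\quad S_I=\sum_{i\le\delta N}\chi_iW_i\frac{a_i}i(E_i-1),\quad S=\sum_{\delta N<i<N}W_i\frac{a_i}i(E_i-1).$$
The relevant scales are
$$s_0=p^{v-1/2}N^{-1/2},\qquad b(I)=p^{v-2}(N/I)^{1/4}a_I,\qquad s(I)=b(I)\,p/\sqrt N.$$

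\begin{lemma}\label{expansion}
Let $1\ll p\ll N$. With constants that do not depend on $I$, we have $\Var S\asymp s_0^2$, $\Var S_I\lesssim s(I)^2$, and for fixed $B$
$$E\big[|D_I|1_{\Omega_B}\big]\lesssim b(I)+s(I)I^{-1/2}+p^{v-2}\log p+p^{v-1}N^{-1/2}.$$
\end{lemma}

\begin{proof}
By \eqref{Wbounds} and Lemma \ref{edge}(a), $\|W\|_\ell^2\lesssim p^{2v-2}\ell^{3/2}N^{-1/2}$ for $\ell\le\delta N$. Summing over dyadic blocks with \eqref{potter}, and using Lemma \ref{norms} and \eqref{Wbounds} for the remaining indices, we get
\begin{equation}\label{var}
\sum_{I<i\le\delta N}\frac{W_i^2a_i^2}{i^2}\lesssim s(I)^2,\qquad\sum_{\delta N<i<N}\frac{W_i^2a_i^2}{i^2}\asymp s_0^2 .
\end{equation}
This gives the variances. The remainder is
$$D_I=\sum_i\chi_iW_i\Big(d_i-\frac{A_iE_i}i\Big)+\sum_i\chi_iW_i\frac{A_i-a_i}i(E_i-1)+\Big(\sum_iW_i\frac{\chi_iA_i}i-\mu\Big).$$
By \eqref{spacings}, \eqref{var} and the Cauchy--Schwarz inequality, the first sum contributes $\lesssim s(I)I^{-1/2}+s_0N^{-1/2}$. In the second sum we may insert the indicators of $\{|\xi_i|\le B\}$. The terms are then orthogonal, because $A_i$ and $\xi_i$ depend only on $E_{i+1},\dots,E_n$. By \eqref{spacings} and $E\xi_i^2\lesssim1/i$ we get the same bound.

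For the third term we first prove a deterministic estimate. If $g_{i_*}=0$ and $|g_i-g_{i+1}|\le a_ii^{-2}1_{\{i\ge I\}}$ for all $i$, then
\begin{equation}\label{smooth}
\Big|\sum_iW_ig_i\Big|\lesssim b(I)+p^{v-2}\log p.
\end{equation}
Define $G$ by $G_i-G_{i+1}=g_i$ and $G_{i_*}=0$, so that the sum is $\sum_jw_jG_j$. Let $\nabla$ denote differences in $j$, and put $\bar\jmath=\max(j,I)$ and $t_j=\max(|x_j-x|,1/p)$. By \eqref{potter},
\begin{align*}
&|\nabla^2G_j|\lesssim a_{\bar\jmath}/\bar\jmath^{\,2},\quad|\nabla G_j|\lesssim a_{\bar\jmath}/\bar\jmath,\quad|G_j|\lesssim Na_{\bar\jmath}/\bar\jmath&&(j\le\delta N),\\
&|\nabla^lG_j|\lesssim N^{-l}t_j^{2-l},\quad l=0,1,2&&(j>\delta N).
\end{align*}
Let $\psi_j=\psi(p(x_j-x))$, where now $\psi$ is smooth, vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. The sum $\sum_j(1-\psi_j)w_jG_j$ has $O(N/p)$ terms of size $O(p^{v-1}/N)$, so it is $O(p^{v-2})$. By \eqref{CD} and the symmetry of $\LL$,
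$$\sum_j\psi_jw_jG_j=\sum_{k=p}^{p+2}\lambda_k^{-1}\big\langle\phi_k,\LL(\psi R_kG)\big\rangle.$$
We have $|(\LL f)_j|\le jN|\nabla^2f_j|+N|\nabla f_j|$, where the first term is absent for $j=1,N$. The product rule therefore gives
$$|\LL(\psi R_kG)_j|\lesssim\begin{cases}p^vNa_{\bar\jmath}/\bar\jmath,&j\le\delta N,\\ p^v/t_j,&j>\delta N.\end{cases}$$
By Lemma \ref{edge}(a) and dyadic summation, $\sum_{j\le\delta N}|\phi_k(x_j)|a_{\bar\jmath}/\bar\jmath\lesssim(N/I)^{1/4}a_I$. Since $\phi_k$ is bounded near $x$ and $\langle\phi_k,\phi_k\rangle=1$, we also have $N^{-1}\sum_j|\phi_k(x_j)|/t_j\lesssim\log p$. This proves \eqref{smooth}.

For arbitrary $g$ we can write $\sum_iW_i(g_i-g_{i_*})=\sum_iV_i(g_i-g_{i+1})$ with deterministic $V_i$. Choosing the signs of the increments in \eqref{smooth} shows that
$$\sum_{i\ge I}|V_i|a_i/i^2\lesssim b(I)+p^{v-2}\log p.$$
Now take $g_i=\chi_iA_i/i$. On $\Omega_B$, \eqref{spacings} gives $|g_i-g_{i+1}|\lesssim(1+E_{i+1})a_ii^{-2}1_{\{i\ge I\}}$, so the same bound holds for the expectation of $|\sum_iW_i(g_i-g_{i_*})|1_{\Omega_B}$.

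It remains to bound $g_{i_*}\sum_iW_i-\mu$. Apply \eqref{reproduce} to $\pi(y)=y$. For $v=1$ we get $\sum_iW_i=N/2$, while $\mu=Na_{cm}/(2cm)$, so the difference is $\lesssim|\xi_{i_*}|+1/N$ on $\Omega_B$. For $v\ge2$ we get $\sum_iW_i=0$, and $|\mu|\lesssim1\lesssim p^{v-2}\log p$.
\end{proof}

The last lemma evaluates sums with slowly changing weights.

\begin{lemma}\label{riemann}
Let $L\ge1$ be fixed, $\ell\to\infty$ and $L\ell\le N$. Let $g$ be continuous on $[0,L]$ and differentiable at $0$ with $g(0)=0$. Assume that $g_i=g(i/\ell)+o(i/\ell)$ uniformly in $i<L\ell$. Then
$$\sum_{i<L\ell}g_id_i=\begin{cases}a_\ell\big(\int_0^Lg(t)t^{-1-\gamma}dt+o_P(1)\big),&\gamma<1,\\ (g'(0)+o_P(1))\,\bar d,&\gamma\ge1,\end{cases}$$
where $\bar d=\ell^{-1}\sum_{i<\ell}id_i$. Both $\bar d/\bar a_\ell$ and $\bar a_\ell/\bar d$ are $O_P(1)$, and $\bar a_\ell/a_\ell\to\infty$ if $\gamma\ge1$.
\end{lemma}

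\begin{proof}
For fixed $0<t<t'\le L$ the sum $\sum_{t\ell\le i<t'\ell}d_i/a_\ell$ telescopes. By \eqref{potter} it tends to $\int_t^{t'}s^{-1-\gamma}ds$ in probability. So the terms with $i\ge t\ell$ contribute $a_\ell(\int_t^Lg(s)s^{-1-\gamma}ds+o_P(1))$. If $\gamma<1$, then \eqref{spacings} and \eqref{potter} bound the other terms by $O_P(t^{(1-\gamma)/2}a_\ell)$, and we let $t\to0$.

The claim on $\bar d$ follows from \eqref{spacings} and (F2). If $\gamma\ge1$, then $\liminf\bar a_\ell/a_\ell\ge\int_0^1s^{-\gamma}ds=\infty$. The terms with $i\ge t\ell$ are then $o_P(\bar d)$, both in the given sum and in $\bar d$. For $i<t\ell$, $g_i\ell/i$ is arbitrarily close to $g'(0)$ if $t$ is small, and the $d_i$ are positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{order}]
Let $e_n=p^{v-3/2}\alpha_n$ and $\sigma_n=s_0+e_n\asymp p^{v-1}r_n$. We show for each sequence $c_n$ as above that
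\begin{equation}\label{goal}
\hat\mu-\mu=O_P(\sigma_n),\qquad\text{and}\qquad\frac{\sigma_n}{|\hat\mu-\mu|}=O_P(1)\ \text{ if }\ |\omega_n(c_n)|\gtrsim1.
\end{equation}
By \eqref{mu} this gives (a). For (b) take $C_n=\{c\in[\varepsilon/3,1-\varepsilon/3]:|\omega_n(c)|\ge\eta_0\}$, with $\eta_0$ chosen by \eqref{osc}. If no $\eta$ worked, there would be a subsequence and points $c_n\in C_n$ contradicting \eqref{goal}.

We may pass to subsequences. So we assume that $\omega_n(c_n)\to\omega$, that either $s_0\ll e_n$, $s_0\asymp e_n$ or $s_0\gg e_n$, and that one of the three cases below holds. The last two terms in the bound of Lemma \ref{expansion} are $o(\sigma_n)$ by \eqref{alpha}. By (F1), $S$ has a density $\lesssim1/s_0$.

\emph{Case 1: $p^2\ll N$.} Here $M=N/p^2\to\infty$. Take $I=\lceil LM\rceil$ with fixed $L\ge1$. By \eqref{potter}, $b(I)\lesssim L^{-1/8}p^{v-3/2}a_M$, and $s(I)=o(b(I))$. By \eqref{CD} and Lemma \ref{edge}(b), uniformly in $i\le2I$,
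$$W_i=\sqrt2\,p^{v-3/2}\big(\omega\,\mathcal J(i/M)+o(i/M)\big),\qquad\mathcal J(t)=\int_0^tJ_0(2\sqrt s)\,ds=\sqrt t\,J_1(2\sqrt t).$$
We apply Lemma \ref{riemann} with $\ell=M$ to $H_I$.

Let $\gamma<1$. Then $H_I=\sqrt2\,p^{v-3/2}a_M(\omega\kappa_L+o_P(1))$, where $\kappa_L$ is the average of $\int_0^t\mathcal J(s)s^{-1-\gamma}ds$ over $t\in[L,2L]$. By Weber's integral (section 13.24 of \citealp{Watson}),
$$\kappa_L\to\kappa=4^\gamma\int_0^\infty t^{-2\gamma}J_1(t)\,dt=\frac{\Gamma(1-\gamma)}{\Gamma(1+\gamma)}>0\qquad(L\to\infty).$$
Since $L$ is arbitrary, Lemma \ref{expansion} gives
$$\hat\mu-\mu=\sqrt2\,\kappa\,\omega\,p^{v-3/2}a_M+S+o_P(\sigma_n).$$
As $a_M\asymp\alpha_n$, the upper bound follows. The lower bound comes from the first term if $s_0\ll e_n$, and from the density bound for $S$ otherwise.

Let $\gamma\ge1$ and take $L=1$. Then $H_I=\sqrt2\,p^{v-3/2}(\omega+o_P(1))\bar d$. Since $\alpha_n\asymp\bar a_M\gg a_M\ge1$, we have $s_0\ll e_n$, and all other terms are $o_P(e_n)$. This gives \eqref{goal}.

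\emph{Case 2: $p^2\asymp N$.} Take $I=1$. Then $b(1)\asymp s(1)\asymp e_n\asymp p^{v-3/2}a_1$ and $H_1=w_1d_1$. By \eqref{hyper} and \eqref{CD},
$$w_1=N^{-1}p^v\phi_p(x_1)(\omega+o(1)),\qquad N^{-1}p^v\phi_p(x_1)\asymp p^{v-3/2}.$$
Hence $\hat\mu-\mu=S+O_P(e_n)+o_P(s_0)$. This gives the upper bound, and the lower bound if $e_n\ll s_0$. Otherwise condition on $E_2,\dots,E_n$. Then $\hat\mu$ is a constant plus $w_1d_1$, and $\partial d_1/\partial E_1\gtrsim a_1$ on $\Omega_B$. For $\omega\ne0$ it follows that $P(|\hat\mu-\mu|\le\eta e_n,\ \Omega_B)\lesssim\eta$.

\emph{Case 3: $p^2\gg N$.} Here $M=p^2/N\to\infty$. Take $I=\lfloor M/24\rfloor$, so that $s(I)\asymp e_n$ and $b(I)\ll e_n$. By \eqref{Wbounds} and Lemma \ref{edge}(c),
\begin{equation}\label{trim}
\|W\|_{2I}\lesssim3^{-M/12}p^{v+1/2}/N=3^{-M/12}Mp^{v-3/2}.
\end{equation}
Since $a_i\lesssim M^{\gamma+1}a_M$ for $i\le M$, \eqref{spacings} gives $H_I=o_P(e_n)$. Therefore
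$$\hat\mu-\mu=S_I+S+o_P(\sigma_n),$$
and the upper bound follows.

Take $L$ from Lemma \ref{edge}(c). That lemma and \eqref{CD} give $\|Nw-p^v\omega\phi_p\|_{LM}=o(p^{v+1/2})$. If $\omega\ne0$, we get
$$\|W\|_{LM}\ge\tfrac12\|w\|_{LM}\gtrsim p^{v+1/2}/N=Mp^{v-3/2}.$$
By \eqref{trim} the indices $i\le2I$ are negligible in this norm. For $2I<i\le LM$ we have $\chi_i=1$ and $a_i/i\asymp a_M/M$. Thus $\Var S_I\gtrsim e_n^2$. By (F1), $S_I+S$ has a density $\lesssim1/\sigma_n$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
Every subsequence has a further subsequence, not depending on $c$, of one of the following three types.

\emph{Type 1: $1\ll p\ll m$.} By Theorem \ref{order}(b), $\Delta_n(c)$ is not $o_P(p^{v-1}r_n)$ for $c\in\limsup C_n$. This set has measure at least $1-\varepsilon$, and $\varepsilon$ is arbitrary.

\emph{Type 2: $p\asymp m$.} Fix any $c$. By Lemma \ref{norms}, $\sum_{j\in\mathcal P}w_j^2\gtrsim N^{2v}$, where $\mathcal P$ is the set of even or the set of odd $j\le N$. Condition on all $U_{(j)}$ with $j\notin\mathcal P$. The remaining $U_{(j)}$ are independent and uniform on intervals of length $l_j=U_{(j+1)}-U_{(j-1)}$. With probability tending to one, $U_{(N+1)}\le2N/n$, and then $|\partial Y_j/\partial U_{(j)}|\gtrsim n/N$ by \eqref{potter}. By (F1), the conditional density of $\hat\mu$ is
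$$\lesssim N\Big(\sum_{j\in\mathcal P}w_j^2(nl_j)^2\Big)^{-1/2}.$$
Since $P(nl_j<\eta)\le\eta$, Jensen's inequality and (F2) show that this is $O_P(N^{1-v})=O_P(1)$. So $\Delta_n(c)$ does not tend to zero in probability.

\emph{Type 3: $p$ is constant.} Fix $c$. Let $\pi_{l,c}(1-2t)$, $l\le p$, be the orthonormal polynomials for the weight $K((1+c)t-c)$ on $t\in[0,1]$. By Riemann approximation, $Nw_j=k_c(j/N)+o(1)$ uniformly in $j$, with
$$k_c(t)=K((1+c)t-c)\sum_{l\le p}\pi_{l,c}^{(v)}\Big(\frac{1-c}{1+c}\Big)\pi_{l,c}(1-2t).$$
This is a polynomial in $t$ whose coefficients are analytic in $c\in[0,1)$. Apply Lemma \ref{riemann} with $\ell=N$, $L=1$ and $g(t)=\int_0^tk_c$.

If $\gamma<1$, then $\hat\mu$ tends in probability to $\int_0^1g(t)t^{-1-\gamma}dt$. This limit is analytic in $c$ and bounded as $c\to0$, whereas the limit of $\mu$ in \eqref{mu} is analytic and unbounded. So the two agree for at most countably many $c$.

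If $\gamma\ge1$, then $|\hat\mu|\to\infty$ in probability unless $k_c(0)=0$. The zeros of $\pi_{l,0}$ lie in $(-1,1)$ and $p\ge v$, so $k_0(0)=K(0)\sum_l\pi_{l,0}^{(v)}(1)\pi_{l,0}(1)>0$. Again there are at most countably many exceptions.

This proves the first statement. By \eqref{alpha}, $r_n\gtrsim p^{-3/4}$. If $v=1$ and $r_n\to0$, we therefore have $1\ll p\ll m$, and Theorem \ref{order}(a) gives \eqref{ratio}. If $r_n\not\to0$, apply the first statement along a subsequence with $r_n\gtrsim1$. For $v\ge2$ we always have $p^{v-1}r_n\gtrsim1$, which gives (b).
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Alvarez and Orestes(2024)]{AO} Alvarez, L.\ A.\ F.\ and Orestes, V.\ M.\ (2024). Quantile mixture models: estimation and inference. Working paper.
\bibitem[Baik et al.(2007)]{BKMM} Baik, J., Kriecherbauer, T., McLaughlin, K.\ T.-R.\ and Miller, P.\ D.\ (2007). \emph{Discrete Orthogonal Polynomials: Asymptotics and Applications}. Princeton University Press.
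\bibitem[Bloch and Gastwirth(1968)]{BG} Bloch, D.\ A.\ and Gastwirth, J.\ L.\ (1968). On a simple estimate of the reciprocal of the density function. \emph{Ann.\ Math.\ Statist.} 39, 1083--1085.
\bibitem[Bobkov and Chistyakov(2014)]{BC} Bobkov, S.\ G.\ and Chistyakov, G.\ P.\ (2014). Bounds on the maximum of the density for sums of independent random variables. \emph{J.\ Math.\ Sci.} 199, 100--106.
\bibitem[Cheng(1995)]{Cheng} Cheng, C.\ (1995). Uniform consistency of generalized kernel estimators of quantile density. \emph{Ann.\ Statist.} 23, 2285--2291.
\bibitem[Coppersmith and Rivlin(1992)]{CR} Coppersmith, D.\ and Rivlin, T.\ J.\ (1992). The growth of polynomials bounded at equally spaced points. \emph{SIAM J.\ Math.\ Anal.} 23, 970--983.
\bibitem[Cs\"org\H{o} et al.(1991)]{CHD} Cs\"org\H{o}, M., Horv\'ath, L.\ and Deheuvels, P.\ (1991). Estimating the quantile-density function. In \emph{Nonparametric Functional Estimation and Related Topics}, 213--223. Springer.
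\bibitem[Falk(1986)]{Falk} Falk, M.\ (1986). On the estimation of the quantile density function. \emph{Statist.\ Probab.\ Lett.} 4, 69--73.
\bibitem[Franguridi(2022)]{Franguridi} Franguridi, G.\ (2022). Bias correction and uniform inference for the quantile density function. arXiv:2207.09004.
\bibitem[Hosking(1990)]{Hosking} Hosking, J.\ R.\ M.\ (1990). L-moments: analysis and estimation of distributions using linear combinations of order statistics. \emph{J.\ Roy.\ Statist.\ Soc.\ B} 52, 105--124.
\bibitem[Jacobsen and Neumeyer(2026)]{JN} Jacobsen, N.\ and Neumeyer, N.\ (2026). Local polynomial estimation of quantile density functions. arXiv:2607.16016.
\bibitem[Koekoek et al.(2010)]{KLS} Koekoek, R., Lesky, P.\ A.\ and Swarttouw, R.\ F.\ (2010). \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer.
\bibitem[Parzen(1979)]{Parzen} Parzen, E.\ (1979). Nonparametric statistical data modeling. \emph{J.\ Amer.\ Statist.\ Assoc.} 74, 105--121.
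\bibitem[Platte et al.(2011)]{PTK} Platte, R.\ B., Trefethen, L.\ N.\ and Kuijlaars, A.\ B.\ J.\ (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. \emph{SIAM Rev.} 53, 308--318.
\bibitem[Rakhmanov(2007)]{Rakhmanov} Rakhmanov, E.\ A.\ (2007). Bounds for polynomials with a unit discrete norm. \emph{Ann.\ of Math.} 165, 55--88.
\bibitem[Siddiqui(1960)]{Siddiqui} Siddiqui, M.\ M.\ (1960). Distribution of quantiles in samples from a bivariate population. \emph{J.\ Res.\ Nat.\ Bur.\ Standards} 64B, 145--150.
\bibitem[Sillitto(1969)]{Sillitto} Sillitto, G.\ P.\ (1969). Derivation of approximants to the inverse distribution function of a continuous univariate population from the order statistics of a sample. \emph{Biometrika} 56, 641--650.
\bibitem[Szeg\H{o}(1975)]{Szego} Szeg\H{o}, G.\ (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.
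\bibitem[Watson(1944)]{Watson} Watson, G.\ N.\ (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd edition. Cambridge University Press.
\end{thebibliography}

\end{document}
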